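# Certification from Examples Costs One Doubling per Spare Wire

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certificate is a set of labeled examples that separates a target from every other hypothesis in a class. Back de Luca and Fountoulakis showed that one spare threshold gate makes every target exponentially hard to certify. That gate, however, has up to $n+1$ wires. We ask how quickly the easiest target becomes hard when capacity is added one wire at a time, and we determine the rate. For threshold circuits of any depth $d\ge2$, with arbitrary weights and any budget of $W\ge n$ wires, some target can be certified against $k=o(n)$ spare wires with $2^{(1+o(1))k}W^{O(1)}$ examples. Every target needs $2^{k-1}$. The proof shows that a random halfspace is determined, simultaneously on all large subcubes, by one small set of points near its hyperplane. We obtain the same rate for spare fan-in-two gates, where uniformly random examples suffice. Finally, a counting argument shows that spare attention heads alone do not make all Transformer targets hard to certify.

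## 1 Introduction

Exact certification asks how many input-output examples are needed to establish that a model computes an intended function. The answer depends on what else the model could have computed. Back de Luca and Fountoulakis [1] showed that this dependence is severe. Some threshold circuits with $s$ gates have polynomial-size certificates among circuits with $s$ gates, but all of them need $2^n$ examples among circuits with $s+1$ gates. Their extra gate recognizes one input pattern and overrides the output there.

Recognizing a pattern on $t$ coordinates in this way takes $t+1$ wires. With only $k$ spare wires, the construction gives a lower bound of $2^{k-1}$, which is mild for small $k$. One might expect to do much better by reusing the circuit that is already present. Indeed, five spare wires raise the certificate size of AND from at most $n+1$ to at least $2^{n-1}-1$ (Remark 4.1). This suggests a question: *does a constant number of spare wires make every target hard, and if not, how many does it take?*

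An upper bound must exclude every circuit within the enlarged budget, including circuits unrelated to the one that computes the target. We prove such a bound for all budgets. It shows that, for the best target, no use of the spare wires is substantially better than recognizing a pattern.

**Contributions.** Our results are the following.

1. We determine the growth rate of the smallest certificate under overparametrization in two circuit models.

   (a) For threshold circuits with polynomially many wires, it lies between $2^{k-1}$ and $2^{(1+o(1))k}\mathrm{poly}(n)$ for $k=o(n)$ spare wires. Polynomial certificates survive exactly when $k=O(\log n)$, and all targets become exponentially hard exactly when $k=\Omega(n)$.

   (b) For circuits with $s\ge n$ arbitrary fan-in-two gates, it lies between $2^k$ and $2^ks^{O(1)}$ for every $k\le n$.

2. We prove the structural result behind (a). The vertices nearest to a Gaussian hyperplane determine its halfspace on all large subcubes at once. This uses an equidistribution estimate for number partitioning that has exponentially small failure probability, even in windows containing only polynomially many solutions.

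3. We give a weaker bound for arbitrary nested classes. It applies to the $\mathrm{NC}^1$ and Transformer classes of [1], and it shows that their Transformer theorem fails if only attention heads are added.

## 2 Related work

Certificates are the teaching sets of Goldman and Kearns [2] and the specifying sets of Anthony, Brightwell and Shawe-Taylor [3]. Among single threshold gates, the average certificate size is at most $2n$ [4]. Read-once functions have polynomial-size checking tests among read-once functions over a finite basis [5]. These results place the target and its competitors in the same class. So does the halving argument in [1], which finds an easy target in any finite class but cannot place it in a prescribed subclass. We know of no earlier upper bound matching the lower bounds of [1] as the slack grows.

Carmosino, Dang and Jackman [6] give an algorithm that inspects a De Morgan circuit of exactly the optimal size for parity and finds an error if there is one. Our certificates are fixed before the circuit is seen, tolerate spare capacity, and exist at every size. We borrow substitution-based gate elimination [7] and the idea of extending a function by variables of exactly known cost [8]. We also use the familiar fact that changing one truth-table entry changes circuit size only slightly (see [9]).

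The points nearest to a random hyperplane are the near-optimal solutions of number partitioning. Their scale was found in [10]. Their limiting statistics were obtained in [11] by a moment method that separates linearly independent tuples from dependent ones, and we use that separation too. Chen, Jin, Randolph and Servedio [12] obtain exponentially small failure probability for related problems when exponentially many solutions are expected. We need it when only polynomially many are expected. Our treatment of exceptional tuples is in the spirit of the deletion method [13].

## 3 Preliminaries and notation

Logarithms are in base two, and $c,C$ denote positive absolute constants. We encode bits by $\{0,1\}$ or $\{\pm1\}$ as convenient. A subcube of codimension $k$ is obtained by fixing $k$ coordinates. Set
$$e_n(k):=\frac{k^2}{n}\log\frac{2n}{k},\qquad 1\le k\le n .$$
This function increases with $k$ and is at most $2k$. It is $o(k)$ for $k=o(n)$, and $O(\log n)$ for $k\le\sqrt n$.

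**Circuit classes.** A threshold gate computes $\mathbf 1[\sum_j w_jz_j\ge\theta]$. Real and integer weights give the same functions. A gate may read inputs and any earlier gates, and each connection is a *wire*. For $2\le d\le\infty$, the class $\mathcal W_{d,W}$ consists of the $n$-input functions with threshold circuits of depth at most $d$ and at most $W$ wires. We write $L_d(h)$ for the least number of wires needed to compute $h$ in depth $d$.

The class $\mathcal B_s$ consists of the functions computed by at most $s$ arbitrary fan-in-two gates, with free constants and negations and no depth restriction.

**Input-output certificates.** For $f\in\mathcal H$, a set of inputs is a certificate if $f$ is the only function in $\mathcal H$ that agrees with $f$ on that set. The least size of a certificate is $\operatorname{cert}(f,\mathcal H)$. It can only increase when $\mathcal H$ grows.

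## 4 Certification under overparametrization

### 4.1 Proof idea: rigid slabs and private paths

Our target combines a random halfspace on most of the inputs with a hard function on a few of them. The hard function uses up the budget, and its whole truth table fits in the certificate. The halfspace prevents the remaining wires from being put to any other use.

Let $v\in\mathbb R^m$ be such that the numbers $v\cdot x$, for $x\in\{\pm1\}^m$, are distinct and nonzero. Put $T(x):=\mathbf 1[v\cdot x>0]$, and let $a$ be the point with the smallest positive value of $v\cdot x$.

**Definition 4.1 (Rigid slab).** A set $S=\{x:|v\cdot x|\le\Delta\}$ with $\Delta<\min_i|v_i|$ is a *$k$-rigid slab* if every subcube $F$ of codimension at most $k$ satisfies the following.

- **(R1)** $T$ takes both values on $(F\cap S)\setminus\{a\}$.
- **(R2)** Every threshold function on $F$ that agrees with $T$ on $(F\cap S)\setminus\{a\}$ agrees with $T$ on $F\setminus\{a\}$.

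By (R1), a rigid slab contains $a$ and has at least $2^k$ points. Although there are at least $\binom mk2^k$ subcubes to serve, not many more points are needed.

**Proposition 4.1 (Random halfspaces have small rigid slabs).** *There are absolute constants $\varepsilon\in(0,1)$ and $C$ such that a standard Gaussian $v\in\mathbb R^m$ has the following property with probability $1-o(1)$. For every $1\le k\le\varepsilon m$, it has a $k$-rigid slab of size at most $m^{20}\,2^{k+Ce_m(k)}$.*

Given $h:\{0,1\}^\ell\to\{0,1\}$, define the target
$$f_h(x,y):=\begin{cases}h(y),&x=a,\\ T(x),&x\ne a.\end{cases}$$

**Proposition 4.2 (Rigid slabs certify against spare wires).** *The function $f_h$ has a depth-$d$ circuit with $L_d(h)+m$ wires. If $\kappa\ge0$ and $S$ is a $(\kappa+3)$-rigid slab, then*
$$\operatorname{cert}\bigl(f_h,\mathcal W_{d,\,L_d(h)+m+\kappa}\bigr)\le 2^\ell(m+1)|S|.$$

The proof follows each $x_i$ along its *private path*, which continues as long as there is exactly one outgoing wire. At most $\kappa$ of these paths can branch before two of them meet, since otherwise we could extract too small a circuit for $h$. All the other paths must then meet at a single gate. Once $y$ and the branching variables are fixed, the circuit computes a threshold function, and (R2) identifies it. Proposition 4.2 is proved in Appendix A and Proposition 4.1 in Appendix B.

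### 4.2 Circuit classes

**Theorem 4.1 (One doubling per spare wire).** *There is an absolute constant $C$ such that the following holds for all $2\le d\le\infty$ and $W\ge n\ge2$.*

*(a) Every $f\in\mathcal W_{d,W}$ satisfies $\operatorname{cert}(f,\mathcal W_{d,W+k})\ge2^{k-1}$ for all $1\le k\le n$.*

*(b) There is a single $f\in\mathcal W_{d,W}$ such that, for all $1\le k\le n$,*
$$\operatorname{cert}(f,\mathcal W_{d,W+k})\le W^C\,2^{k+Ce_n(k)}.$$

*Proof sketch.* Part (a) is the construction of [1], with its wires counted. For (b), take $\ell=O(\log W)$ and $m=n-\ell$. Changing one value of $h$ changes $L_d(h)$ by at most $\ell+1$, so we can choose $h$ with $L_d(h)+m$ within $\ell$ of $W$. The two propositions then apply with $\kappa=k+\ell$. Details are in Appendix A.2. ∎

For $k\le\sqrt n$, the upper bound is simply $2^kW^{O(1)}$. When $W=n$, we may take $\ell=0$ and $h\equiv1$. Thus, with high probability, a Gaussian halfspace satisfies (b) against threshold circuits of *any* depth.

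**Remark 4.1 (The choice of target matters).** The all-ones input and its neighbors certify $\mathrm{AND}_n$ in $\mathcal W_{d,n}$, because a consistent circuit with $n$ wires must be one gate with positive weights. Now split $\{2,\dots,n\}$ into sets $A$ and $B\ne\emptyset$, and define
$$G=\mathbf 1\Bigl[\sum_{i\in B}x_i\ge1+(|B|-1)x_1\Bigr],\qquad H=G\wedge x_1,\qquad g=\mathbf 1\Bigl[\sum_{i\in A}x_i-G-x_1+2H\ge|A|\Bigr].$$
This circuit has $n+5$ wires and accepts exactly the all-ones input and the indicator vector of $A$. Hence $\operatorname{cert}(\mathrm{AND}_n,\mathcal W_{3,n+5})\ge2^{n-1}-1$.

For bounded fan-in, [1] proves that $k\le n$ spare gates force $2^{\Omega(k)}$ examples. Over the full binary basis, we determine the exponent exactly.

**Theorem 4.2 (One doubling per spare binary gate).** *Let $s\ge n\ge2$. Every $f\in\mathcal B_s$ satisfies $\operatorname{cert}(f,\mathcal B_{s+k})\ge2^k$ for $1\le k\le n$. Conversely, there is a single $f\in\mathcal B_s$ that, for all such $k$, differs from every other function in $\mathcal B_{s+k}$ on at least a $2^{-k}s^{-O(1)}$ fraction of inputs. For this target, $2^ks^{O(1)}$ uniformly random examples form a certificate with probability at least $1-2^{-s}$.*

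*Proof sketch.* The target is $h(y)\oplus x_1\oplus\dots\oplus x_m$. We simplify a competing circuit while tracking its error. Each step either preserves the error, or removes a spare gate and at most doubles the error. The details are in Appendix C. ∎

### 4.3 Transformers and other nested classes

The next bound uses no structure beyond the number of hypotheses. In exchange, it is weaker and holds for most budgets rather than all of them.

**Proposition 4.3 (Hardness requires description length).** *Let $\mathcal H_1\subseteq\dots\subseteq\mathcal H_{R+k}$ be nonempty classes of Boolean functions with $\log|\mathcal H_{R+k}|\le bR$, and let $0<\zeta<1$. For all but at most $\zeta R$ indices $i\in[R]$, some $f\in\mathcal H_i$ satisfies*
$$\operatorname{cert}(f,\mathcal H_{i+k})\le R\,2^{bk/\zeta}.$$

The proof is in Appendix D. For the depth-restricted classes $\mathrm{NC}^1_s$ of [1], and $R\ge\max\{n,k\}$, we may take $b=O(\log R)$. Most gate budgets $s\le R$ therefore admit a target with a certificate of size $R^{O(k)}$ against $k$ spare gates.

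Now consider a nonempty Transformer class of [1] with precision $O(\log n)$ and constant depth, dimensions and number of heads. Let $\mathcal T_H$ be the class obtained by appending $H$ heads of constant dimension to the final layer, keeping the residual width fixed. These classes are nested, since a new head can copy an existing head and have zero output weights. They have $O(n+H)$ parameters, so $b=O(\log n)$ for $R\ge\max\{n,k\}$.

**Corollary 4.1 (Spare heads alone do not force hardness).** *Let $R\ge\max\{n,k\}$. For at least $99\%$ of the values $H\in[R]$, some $f\in\mathcal T_H$ satisfies $\operatorname{cert}(f,\mathcal T_{H+k})\le R\,n^{O(k)}$.*

The Transformer lower bound of [1] holds for every architecture and adds one head and six residual coordinates. Those coordinates bring $12n$ new embedding parameters. Corollary 4.1 shows that they cannot be replaced by a constant number of further heads, or even by $o(n/\log n)$ of them.

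## 5 Conclusion and future work

When capacity is counted in wires, the jump from polynomial to exponential certificate size becomes a gradual transition. Up to lower-order terms, each spare wire doubles the number of examples needed for the best target. Some targets, such as AND, deteriorate far faster.

Several questions remain. We do not know whether the term $e_n(k)$ in Theorem 4.1 is necessary, or whether an explicit halfspace achieves the bound. For depth-restricted $\mathrm{NC}^1$, a gap remains between $2^{\Omega(k)}$ and $n^{O(k)}$ at polynomial budgets. Corollary 4.1 does not address Transformers with a constant number of heads.

## References

[1] A. Back de Luca and K. Fountoulakis. Certification from examples is hard for circuits and Transformers under minimal overparametrization. arXiv:2605.22964, 2026.

[2] S. Goldman and M. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.* 50, 1995.

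[3] M. Anthony, G. Brightwell and J. Shawe-Taylor. On specifying Boolean functions by labelled examples. *Discrete Appl. Math.* 61, 1995.

[4] M. Anthony. Chamber geometry and specification numbers of Boolean threshold functions. arXiv:2606.29477, 2026.

[5] D. Chistikov. Checking tests for read-once functions over arbitrary bases. *CSR*, 2012.

[6] M. Carmosino, N. Dang and T. Jackman. Constructive separations from gate elimination. arXiv:2604.23958, 2026.

[7] W. Paul. A 2.5n-lower bound on the combinational complexity of Boolean functions. *SIAM J. Comput.* 6, 1977.

[8] R. Ilango. Constant depth formula and partial function versions of MCSP are hard. *FOCS*, 2020.

[9] K. Krinkin. A simple constructive bound on circuit size change under truth table perturbation. arXiv:2603.09379, 2026.

[10] N. Karmarkar, R. Karp, G. Lueker and A. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 1986.

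[11] C. Borgs, J. Chayes, S. Mertens and C. Nair. Proof of the local REM conjecture for number partitioning I: Constant energy scales. *Random Struct. Algorithms* 34, 2009.

[12] X. Chen, Y. Jin, T. Randolph and R. Servedio. Average-case subset balancing problems. *SODA*, 2022.

[13] S. Janson and A. Ruciński. The deletion method for upper tail estimates. *Combinatorica* 24, 2004.

[14] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A* 47, 1988.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] N. Sauer. On the density of families of sets. *J. Combin. Theory A* 13, 1972.

## A Threshold-circuit constructions and proofs

### A.1 From rigid slabs to certificates

*Proof of Proposition 4.2.* Write $L=L_d(h)$. Take an optimal circuit for $h$, and add $M(v\cdot x-v\cdot a)$ to the affine form of its output gate. For large $M$ the result computes $f_h$, with $m$ more wires and depth at most $d$.

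Let $S^+$ consist of $S$ and all its Hamming neighbors. We show that $S^+\times\{0,1\}^\ell$ is a certificate. Let $\mathcal C$ be a circuit of depth at most $d$ with at most $L+m+\kappa$ wires that agrees with $f_h$ on this set. Delete all gates with no path to the output. After changing signs of variables, assume that all $v_i>0$.

**Step 1: witness edges.** Suppose that $x\in S\setminus\{a\}$ and $x_i=\operatorname{sgn}(v\cdot x)$. Since $v_i>\Delta$, flipping $x_i$ changes $T$ and leaves the slab, so it does not lead to $a$. The output of $\mathcal C$ therefore changes along this edge for every $y$. Call it a *witness edge*. By (R1), every subcube of codimension at most $\kappa+2$ contains a witness edge in each free direction. In particular, each $x_i$ has an outgoing wire.

**Step 2: private paths.** Let $P_i$ start at $x_i$ and follow the unique outgoing wire for as long as there is exactly one. It ends at a node $t_i$ that is the output or has at least two outgoing wires. Every directed path from $x_i$ is an initial segment of $P_i$ or extends $P_i$. Consequently, each node of $P_i$ is monotone in $x_i$, in a direction determined by the signs of the weights along $P_i$. This direction does not depend on the other inputs.

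Order the nodes topologically, with inputs first. Let $G$ be the first gate that lies on two private paths, or the output gate if there is none. Partition $[m]$ into
$$K=\{i:t_i\text{ precedes }G\},\qquad A=\{i:G\in P_i\},\qquad R=[m]\setminus(K\cup A).$$

**Step 3: $|K|\le\kappa$.** Suppose not. The nodes $t_i$ for $i\in K$ are distinct. Let $K'\subseteq K$ index the first $\kappa+1$ of them.

Fix $i\in K'$. If $x_j$ is an ancestor of $t_i$ and $j\ne i$, then $t_j$ precedes $t_i$, so $j\in K'$. Thus $t_i$ is a function of $y$ and $x_{K'}$. The subcube $x_{K'\setminus\{i\}}=a_{K'\setminus\{i\}}$ contains a witness edge in direction $i$. Along this edge $t_i$ must change, for every $y$. Since its direction of monotonicity is fixed, the value of $t_i$ at $x_{K'}=a_{K'}$ does not depend on $y$.

Now set $x=a$. The circuit computes $h$, because $a\in S$. All the inputs $x_j$ and all the nodes $t_i$ with $i\in K'$ are constant, so their outgoing wires can be absorbed into thresholds. Each $x_j$ accounts for one such wire, and each $i\in K'$ accounts for at least one more. We obtain a circuit for $h$ of depth at most $d$ with at most $L-1$ wires, a contradiction.

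**Step 4: $G$ is a threshold function of $x_A$.** Fix $y$ and an assignment $x_K=\pi$. A node $u$ that feeds $G$ lies on at most one private path. If $x_j$ is an ancestor of $u$ or is $u$ itself, and $j\notin K$, then $u\in P_j$ and $P_j$ continues to $G$. Hence each input of $G$ depends on at most one unfixed variable, and that variable is indexed by $A$. Every function of one bit is affine, so $G$ is a threshold function of $x_A$.

**Step 5: $R$ is empty.** This is immediate if $G$ is the output gate. Otherwise, choose distinct $i,j\in A$, and keep $y$ and $\pi$ fixed. Along each witness edge in direction $i$, the gate $G$ must change. By monotonicity, there is a bit $b_i$ such that $G=b_i$ at the endpoint with $x_i=+1$ and $G=1-b_i$ at the other. Define $b_j$ similarly.

By (R1), some point of $S\setminus\{a\}$ has $T=1$, $x_K=\pi$ and $x_i=x_j=+1$. It lies on witness edges in both directions, so $b_i=b_j=:b$.

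Let $F$ be the subcube $x_K=\pi$, $x_i=+1$, $x_j=-1$. A point of $(F\cap S)\setminus\{a\}$ with $T=1$ lies on a witness edge in direction $i$, so it has $G=b$. One with $T=0$ lies on a witness edge in direction $j$, so it has $G=1-b$. By (R2), either $G$ or its negation equals $T$ on $F\setminus\{a\}$. If some $l\in R$ existed, then $F$ would contain a witness edge in direction $l$. This is impossible, since $G$ does not depend on $x_l$.

**Step 6: conclusion.** For fixed $y$ and $\pi$, all remaining variables reach the output only through $G$. The output is therefore a constant, $G$, or its negation, and in each case it is a threshold function. By (R2), it equals $T$ on the subcube $x_K=\pi$, except possibly at $a$. The point $a$ is in the certificate, so $\mathcal C$ computes $f_h$. ∎

### A.2 The rate for every wire budget

*Proof of Theorem 4.1.* For (a), we follow [1]. A single gate recognizes any pattern on $k-1$ chosen coordinates. One wire of large positive or negative weight from this gate to the output gate forces either output value on the corresponding subcube. This uses $k$ wires and keeps the depth at most $d$. One of the two forced values changes $f$. The $2^{k-1}$ patterns give competitors with disjoint, nonempty error sets, and a certificate must meet each of them.

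For (b), put $\ell=\lceil3\log W\rceil$. If $n$ is bounded or $\ell+3>\varepsilon n/4$, then $2^n\le W^C$ and any target works. Otherwise put $m=n-\ell\ge n/2$, and fix $v$ as in Proposition 4.1.

A gate of fan-in $r$ computes one of $2^{O(r^2+1)}$ functions. Circuits on $\ell$ inputs with at most $W$ wires thus compute $2^{O(W^2)}$ functions. This is less than $2^{2^\ell}$, so some function on $\ell$ inputs needs more than $W$ wires. Pass from a constant to this function by changing one value at a time. By the construction in (a), each change increases $L_d$ by at most $\ell+1$. Some function $h$ along the way therefore satisfies
$$W-m-\ell\le L_d(h)\le W-m.$$
Then $f:=f_h$ belongs to $\mathcal W_{d,W}$.

If $k>\varepsilon n/4$, then $Ce_n(k)\ge n$ for large $C$, and the whole domain is a small enough certificate. Otherwise $k':=k+\ell+3\le\varepsilon m$. Proposition 4.2, with $\kappa=k+\ell$, gives
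$$\operatorname{cert}(f,\mathcal W_{d,W+k})\le2^\ell(m+1)\,m^{20}\,2^{k'+Ce_m(k')}.$$
If $k\ge\ell+3$, then $e_m(k')\le8e_n(k)$. If not, then $e_m(k')\le2k'\le4(\ell+3)$. Since $2^\ell=O(W^3)$ and $m\le W$, the theorem follows. ∎

## B Rigid slabs of random halfspaces

Throughout this appendix, $|\cdot|$ denotes the Euclidean norm on vectors, and $\mathbb E_z$ is an average over uniform sign vectors.

### B.1 Equidistribution in narrow windows

We use two published facts. There is $c_0\in(0,1)$ such that, for large $q$ and $s\le c_0q$, each of the following fails with probability at most $e^{-c_0q}$.

- **(F1)** The span of $s$ independent uniform vectors in $\{\pm1\}^q$ contains no sign vector other than these vectors and their negatives. Odlyzko [14] shows that the failure probability is $4\binom s3(3/4)^q+O((7/10)^q)$ for $s\le q-10q/\ln q$.
- **(F2)** A uniform $s\times q'$ sign matrix $U$ with $q'\ge q/2$ satisfies $UU^\top\succeq(q/8)I$. Indeed, its least singular value is at least $\sqrt{q'}-C(\sqrt s+t)$ with probability at least $1-2e^{-t^2}$ [15, Theorem 4.6.1].

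For a probability density $\varphi$ on $\mathbb R$, define its low-frequency part by
$$\varphi^\flat(t):=\frac1{2\pi}\int_{-1}^1\hat\varphi(\xi)e^{\mathrm i\xi t}\,d\xi,\qquad \hat\varphi(\xi):=\int\varphi(t)e^{-\mathrm i\xi t}\,dt.$$
This function is real, and $|\varphi^\flat|\le1$.

**Lemma B.1 (Equidistribution).** *There is $c>0$ such that the following holds for large $q$. Let $J=J_1\sqcup J_2$ with $|J|=q$ and $|J_2|\ge q/2$, and let $v\in\mathbb R^J$ be standard Gaussian. Let $q^9\le N\le e^{cq}$ and $\tau\in\mathbb R$, and let $\varphi$ be a probability density bounded by $2^q/N$. Let $g:\{\pm1\}^J\to[-1,1]$ be a function that may depend on $v_{J_1}$ but not on $v_{J_2}$. Then*
$$Y:=\mathbb E_z\bigl[g(z)\,(\varphi-\varphi^\flat)(v\cdot z-\tau)\bigr]\qquad\text{satisfies}\qquad\Pr_v\bigl[|Y|>N^{-1/4}\bigr]\le e^{-cq}.$$

*Proof.* Put $\psi=\varphi-\varphi^\flat$ and $\omega(z)=1+\varphi(v\cdot z-\tau)$. Then
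$$|\psi(v\cdot z-\tau)|\le\omega(z)\le2^{q+1}/N.$$
For a tuple of points, let $\omega$ denote the product of their weights. For $c\le c_0/16$, we can choose an even integer $r$ with
$$c_0q/8\le r\ln N\le c_0q/4.$$

Partition the entries of a tuple into *classes* of points that are equal up to sign, and represent each class by its first entry. Call the tuple *good* if the $J_2$-restrictions of its representatives have Gram matrix $\succeq(q/8)I$, and *bad* otherwise. The empty tuple is good, and subtuples of good tuples are good. A tuple is *minimally bad* if it is bad but becomes good when its last entry is removed.

**Step 1: good tuples.** Expand $Y^r$ as an average over $r$-tuples, and let $Y_{\rm good}$ be the contribution of the good ones. Fix a good tuple with representatives $u^1,\dots,u^s$, and condition on $v_{J_1}$. The vector $(v\cdot u^i)_i$ has the law of $(t_i+\zeta_i)_i$, where the $\zeta_i$ are independent $\mathcal N(0,q/8)$ variables that are also independent of $t$. Conditionally on $t$, the expectation factors over the classes.

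A class of size one contributes at most
$$\frac1{2\pi}\int_{|\xi|>1}e^{-q\xi^2/16}\,d\xi\le e^{-q/16}\le N^{-1/2}$$
in absolute value. A class of size $j\ge2$ contributes at most $2(2^{q+1}/N)^{j-1}$, since $\zeta_i$ has density at most one. The probability that $j$ given entries agree up to sign is $(2^{1-q})^{j-1}$. The product of these two quantities is $2(4/N)^{j-1}\le(4/\sqrt N)^j$. Summing over at most $r^r$ partitions gives
$$|\mathbb E_vY_{\rm good}|\le(4r/\sqrt N)^r.\tag{1}$$

**Step 2: minimally bad tuples.** Define
$$Z:=\sum_{j=1}^{2r}\mathbb E_{z^1,\dots,z^j}\bigl[\mathbf 1[(z^1,\dots,z^j)\text{ is minimally bad}]\ \omega(z^1,\dots,z^j)\bigr].$$
Fix $j$ and the partition into $s$ classes. Averaging out an entry that is not a representative costs a factor of at most $2^{1-q}\cdot2^{q+1}/N\le1$. It remains to average over the representatives $u^1,\dots,u^s$. By minimality, $u^s$ is the last entry and $u^1,\dots,u^{s-1}$ are linearly independent.

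Linearly independent integer vectors have Gram determinant at least one, so their inner products with $v$ have joint density at most one. Expanding the product of the factors $1+\varphi$ shows that any $s'$ such vectors have expected weight at most $2^{s'}$. There are now two cases.

- If all $s$ representatives are linearly independent, then (F2) bounds their total contribution by $2^se^{-c_0q}$.
- Otherwise $u^s$ is a new sign vector in the span of the others. An $(s-1)$-dimensional space contains at most $2^{s-1}$ sign vectors, so by (F1) this has probability at most $2^{s-1-q}e^{-c_0q}$. The expected weight of such a tuple is at most $2^{s+q}$. The contribution is at most $4^se^{-c_0q}$.

Summing over lengths and partitions yields
$$\mathbb E_vZ\le2r\,(2r)^{2r}\cdot2\cdot4^{2r}e^{-c_0q}\le N^re^{-c_0q}.\tag{2}$$

**Step 3: truncation.** Fix $v$, and let $M=\mathbb E_z\omega(z)\ge1$. Let $\mu$ be the probability distribution proportional to $\omega$, and let $\lambda$ be the probability that $r$ independent samples from $\mu$ form a bad tuple.

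If $\mathbf t$ is good and $\mathbf t'$ is bad, then their concatenation has a minimally bad prefix that is longer than $\mathbf t$. Since $M\ge1$, every good tuple $\mathbf t$ therefore satisfies
$$\lambda\le\sum_{j=1}^r\mathbb E_{z^1,\dots,z^j}\bigl[\mathbf 1[(\mathbf t,z^1,\dots,z^j)\text{ is minimally bad}]\ \omega(z^1,\dots,z^j)\bigr].$$
Taking $\mathbf t$ empty gives $\lambda\le Z$. Multiplying by $\omega(\mathbf t)$ and averaging over $r$-tuples $\mathbf t$, with the bad ones omitted, gives $\lambda(1-\lambda)M^r\le Z$.

If $\lambda\le1/2$, then $Y^r\le Y_{\rm good}+\lambda M^r\le Y_{\rm good}+2Z$. If $\lambda>1/2$, then $|Y_{\rm good}|\le(1-\lambda)M^r\le2Z$. In both cases,
$$0\le Y^r\,\mathbf 1[\lambda\le1/2]\le Y_{\rm good}+2Z.$$
Also $\Pr[\lambda>1/2]\le2\,\mathbb E_vZ$. Markov's inequality, (1) and (2) now give
$$\Pr\bigl[|Y|>N^{-1/4}\bigr]\le(4rN^{-1/4})^r+4N^{5r/4}e^{-c_0q}.$$
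Since $4r\le N^{1/8}$ for large $q$, the right side is at most $e^{-c_0q/64}+4e^{-c_0q/2}$. ∎

### B.2 From equidistribution to rigidity

*Proof of Proposition 4.1.* For $1\le k\le\varepsilon m$, set
$$\delta=m^{-2}2^{-C_1e_m(k)},\qquad\eta=\delta m^{-2},\qquad N=\eta^{-4},\qquad p=N2^{k-m},\qquad\Delta=m^2p.$$
The constant $C_1$ is chosen in Step 2, and $\varepsilon$ is then chosen sufficiently small. Since $e_m(k)\le\varepsilon^2\log(2/\varepsilon)\,m$, we may assume that $p\le\eta$, that $\Delta<m^{-2}$, and that $N$ is in the range of Lemma B.1 for all $m-k\le q\le m$. All asymptotic estimates below are uniform in $k$ and in the subcube. We show that $S_k=\{x:|v\cdot x|\le\Delta\}$ is $k$-rigid and has the claimed size.

**Step 1: typical weights.** Split $[m]$ into three fixed blocks $I_1,I_2,I_3$ of nearly equal size. Call $i$ *regular* if $1\le|v_i|\le2$. With probability $1-o(1)$, all of the following hold.

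- **(G1)** The values $v\cdot x$ are distinct and nonzero, $m^{-2}\le|v_i|\le\log m$ for all $i$, and $|v|^2\le2m$.
- **(G2)** Each block contains at least $m/12$ regular coordinates.
- **(G3)** For all $k$ and all $|K|\le k$, we have $\sum_{i\in K}|v_i|\le4k\sqrt{\log(2m/k)}$.
- **(G4)** For all $k$, we have $|S_k|\le m^22^m\Delta=m^{20}2^{k+4C_1e_m(k)}$.

The first two are standard, using $\Pr[1\le|v_i|\le2]>0.27$. For (G3), apply the Gaussian tail bound to the at most $(2em/k)^k$ signed sums of $k$ weights. For (G4), use $\mathbb E|S_k|\le2^m\Delta$ and Markov's inequality.

Consider a subcube $F=\{x_K=\pi\}$ with $|K|\le k$. Write $J=[m]\setminus K$, $z=x_J$ and $\tau=-v_K\cdot\pi$, so that $v\cdot x=v_J\cdot z-\tau$ on $F$. Each block has at least $m/20$ regular coordinates in $J$. For $b\in\{1,2\}$, put
$$J_1=J\cap I_b,\qquad J_2=J\setminus I_b,\qquad\chi(z)=\mathbf 1\bigl[|v_{J_1}\cdot z_{J_1}-\tau|\le3\sqrt m\bigr].$$
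The cutoff $\chi$ lets the coordinates in $J_1$ compensate for the shift $\tau$.

Let $\varphi_-,\varphi_0,\varphi_+$ be the uniform densities on the windows $(-p,0)$, $(0,p)$ and $(p,2p)$. For a function $g$ on $F$ and $*\in\{-,0,+\}$, define
$$\nu_*(g)=\mathbb E_z\bigl[\chi g\,\varphi_*(v\cdot x)\bigr],\qquad\Lambda(g)=\frac1{2\pi}\int_{-1}^1\mathbb E_z\bigl[\chi g\,e^{\mathrm i\xi\,v\cdot x}\bigr]\,d\xi.$$

Condition on $v_K$, and apply Lemma B.1 to $\chi$ times each monomial in $z$ of degree at most two. Over all choices of $k$, $F$, $b$, window and monomial, there are $2^{O(\varepsilon\log(2/\varepsilon)m)}$ applications. For small $\varepsilon$, they all succeed with probability $1-o(1)$. Moreover, $|\hat\varphi_*(\xi)-1|\le2p|\xi|$ and $p\le\eta$. It follows that
$$|\nu_*(g)-\Lambda(g)|\le2\eta\|g\|_1\tag{3}$$
for every polynomial $g$ of degree at most two, where $\|g\|_1$ is the sum of the absolute values of its coefficients. Fix $v$ satisfying (G1)–(G4) and (3). The rest of the proof is deterministic.

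**Step 2: $\mathbb E_z\chi\ge\delta$.** By symmetry, assume that $\tau\ge0$ and that all weights are positive. By (G3), $\tau^2\le16m\,e_m(k)$, and so $\tau\le m/40$ for small $\varepsilon$. Let $Q$ be the set of regular coordinates in $J_1$.

The events $\sum_Qz_i\ge\tau$ and $\sum_Q(v_i-1)z_i\ge0$ are both increasing, and the second has probability at least $1/2$. Harris's inequality and Stirling's formula give
$$\Pr\Bigl[\sum_{i\in Q}v_iz_i\ge\tau\Bigr]\ge\tfrac12\Pr\Bigl[\sum_{i\in Q}z_i\ge\tau\Bigr]\ge c\,m^{-1/2}\,2^{-C\tau^2/m}.$$
Expose the coordinates of $Q$ one at a time, and stop when the partial sum first reaches $\tau$. It then lies in $[\tau,\tau+2]$. By Chebyshev's inequality, the unexposed part of $v_{J_1}\cdot z_{J_1}$ has absolute value at most $2\sqrt m$ with probability at least $1/2$. This proves the claim for a suitable $C_1$.

Put $D=m^{-1/2}\,\mathbb E_z\chi$. Then $\eta\le Dm^{-3/2}$.

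**Step 3: evaluating $\Lambda$.** For an affine function $B(z)=\beta\cdot z+\gamma$, put $\|B\|=|\beta|+|\gamma|/\sqrt m$. Let $u$ be a unit vector supported on $J_2$ and orthogonal to $v_{J_2}$. We claim that
$$\Lambda(1)=\Theta(D),\qquad\Lambda\bigl((u\cdot z)B\bigr)=(u\cdot\beta)\Lambda(1)+o(D)\|B\|.\tag{4}$$

Fix $z_{J_1}$ with $\chi=1$, and put
$$\sigma=v_{J_1}\cdot z_{J_1}-\tau,\qquad\gamma'=\gamma+\beta_{J_1}\cdot z_{J_1}.$$
Then $|\sigma|\le3\sqrt m$ and $|\gamma'|\le\sqrt m\|B\|$. We average over $z_{J_2}$.

For $m^{-0.4}\le|\xi|\le1$, each regular coordinate satisfies $|\cos(\xi v_j)|\le e^{-c\xi^2}$. Every monomial of degree at most two therefore contributes $O(e^{-cm^{0.2}})$ on this range, which is negligible.

For $|\xi|\le m^{-0.4}$, (G1) gives
$$\Phi(\xi):=\prod_{j\in J_2}\cos(\xi v_j)=(1+o(1))e^{-V\xi^2/2},\qquad V:=|v_{J_2}|^2\in[m/20,\,2m].$$
The contribution of this $z_{J_1}$ to $\Lambda(1)$ is thus $(2\pi V)^{-1/2}(e^{-\sigma^2/(2V)}+o(1))=\Theta(m^{-1/2})$. Averaging over $z_{J_1}$ proves the first claim.

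For the second, let $t_j=\tan(\xi v_j)$ for $j\in J_2$. Direct expansion gives
$$\mathbb E_{z_{J_2}}\bigl[(u\cdot z)B\,e^{\mathrm i\xi\,v\cdot x}\bigr]=e^{\mathrm i\xi\sigma}\Phi(\xi)\Bigl[\mathrm i(u\cdot t)(\gamma'+\mathrm i\,\beta_{J_2}\cdot t)+\sum_{j\in J_2}u_j\beta_j(1+t_j^2)\Bigr].$$
We have $\max_j|t_j|=o(1)$. Orthogonality gives
$$|u\cdot t|=\Bigl|\sum_ju_j(t_j-\xi v_j)\Bigr|=O(m^{-0.7}\log^3m)=o(m^{-1/2}).$$
The bracket is therefore $u\cdot\beta+o(1)\|B\|$. The integral of $|\Phi|$ over this range is $O(m^{-1/2})$, so (4) follows.

By (3) and (4), $\nu_*(1)=\Theta(D)>0$ for all three windows. Each window thus contains the value $v\cdot x$ of some point of $F$. The middle window shows that $v\cdot a<p$, so $a$ lies in neither outer window. This proves (R1).

**Step 4: choosing a direction.** Let $0\ne\beta\in\mathbb R^J$ be orthogonal to $v_J$. We claim that, for some $b\in\{1,2\}$, there is a vector $u$ as in Step 3 with $u\cdot\beta\ge|\beta|/15$.

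On $J\setminus I_b$, write $\beta=\theta_bv+\rho_b$ with $\rho_b$ orthogonal to the restriction of $v$. Let $\rho=\max\{|\rho_1|,|\rho_2|\}$. Comparing the two decompositions on $J\cap I_3$ gives $|\theta_1-\theta_2|\sqrt{m/20}\le2\rho$. The two sets $J\setminus I_b$ cover $J$, so
$$|\beta|\le|\beta-\theta_1v_J|\le2\rho+|\theta_1-\theta_2|\sqrt{2m}\le15\rho.$$
Take $u=\rho_b/|\rho_b|$ for the $b$ that attains the maximum.

**Step 5: rigidity.** Suppose that $\mathbf 1[A\ge0]$ agrees with $T$ on $(F\cap S_k)\setminus\{a\}$, where $A$ is affine. Write
$$A=\alpha\,(v\cdot x)+B,\qquad B=\beta\cdot z+\gamma,\qquad\beta\perp v_J,$$
and put $\alpha^+=\max\{\alpha,0\}$. Consistency with $T$ gives
$$B\ge-2\alpha^+p\ \text{ on the window }(p,2p),\qquad B\le\alpha^+p\ \text{ on the window }(-p,0).\tag{5}$$
Both windows contain points of $F$. Hence $|\gamma|\le\sqrt m|\beta|+2\alpha^+p$, and so $\|B\|\le2|\beta|+2\alpha^+p$.

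Suppose that $\beta\ne0$, and choose $b$ and $u$ by Step 4. Each of the two functions $g=\sqrt m\pm u\cdot z$ takes values in $[0,2\sqrt m]$ and satisfies $\|gB\|_1\le2m\|B\|$. By (5),
$$\nu_+(gB)\ge-O(\sqrt m\,\alpha^+pD),\qquad\nu_-(gB)\le O(\sqrt m\,\alpha^+pD).$$
By (3), both left sides are within $4\eta m\|B\|=o(D)\|B\|$ of $\Lambda(gB)$. Therefore
$$|\Lambda(gB)|\le O(\sqrt m\,\alpha^+pD)+o(D)\|B\|.$$
The difference of the two functions $g$ is $2u\cdot z$. Applying (4) and $u\cdot\beta\ge|\beta|/15$, we obtain
$$|\beta|\le O(\sqrt m\,\alpha^+p)+o(1)\bigl(|\beta|+\alpha^+p\bigr).$$
Thus $|\beta|=O(\sqrt m\,\alpha^+p)$, which also holds when $\beta=0$. It follows that $\max_F|B|=O(m\alpha^+p)$.

If $\alpha\le0$, then $B=0$, and $A\ge0$ on the window $(-p,0)$. This contradicts consistency, so $\alpha>0$. Outside $S_k$ we have $|\alpha\,v\cdot x|>m^2\alpha p>\max_F|B|$. Hence $A$ has the sign of $v\cdot x$ there, which proves (R2). ∎

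## C Fan-in-two circuits

Let $\mathcal U$ be a set of Boolean functions of $y\in\{0,1\}^\ell$ that includes the coordinates. Write $L(h\mid\mathcal U)$ for the number of gates needed to compute $h$ when the members of $\mathcal U$ are available as inputs. Put $\delta_0=2^{-\ell-2}$.

**Lemma C.1 (Small errors need spare gates).** *Suppose that a circuit with $g$ gates and inputs $x_1,\dots,x_m$ and $\mathcal U$ differs from $h(y)\oplus x_1\oplus\dots\oplus x_m$ on a fraction $\delta<\delta_0$ of the pairs $(x,y)$. Put $t=g-m-L(h\mid\mathcal U)$. Then $t\ge-1$, and either $\delta=0$ or $\delta\ge2^{-t-2}\delta_0$.*

*Proof.* We use induction on $g+m$. If $m=0$, then $\delta$ is a multiple of $2^{-\ell}$, so $\delta=0$ and $t\ge0$. Otherwise the circuit depends on every $x_i$, since ignoring one gives error $1/2$. If $g=0$, this forces $m=1$ and an output equal to $x_1$ or its negation. Then $\delta=0$, the function $h$ is constant, and $t=-1$.

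Now let $g,m\ge1$. Any reduction that lowers $g+m$, preserves $\delta$ and does not increase $t$ completes the induction. We may therefore assume that every gate leads to the output, reads two distinct nonconstant nodes, and depends on both. Up to negations, each gate is an AND or an XOR.

Suppose that some $x_i$ feeds two gates. Fixing $x_i$ to either value removes both gates, so it lowers $t$ by at least one. One of the two values has error at most $\delta$, and induction gives $t\ge0$. This settles the case $\delta=0$ and the case $\delta\ge\delta_0/2$. If $0<\delta<\delta_0/2$, then one of the values has error in $(0,2\delta]$. Induction gives $2\delta\ge2^{-t-1}\delta_0$, as required.

It remains to treat the case where each $x_i$ feeds exactly one gate. Consider the first gate in topological order.

- If it reads two members of $\mathcal U$, add its function to $\mathcal U$ and remove it. This lowers $L(h\mid\mathcal U)$ by at most one.
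- If it is an XOR of $x_i$ and $x_j$, replace it by one new variable. Both $g$ and $m$ fall by one.
- If it is an XOR of $x_i$ and $u\in\mathcal U$, replace it by the new variable $x_i'=x_i\oplus u(y)$, and replace $h$ by $h\oplus u$. This change of variables preserves the uniform distribution, and $L(h\mid\mathcal U)\le L(h\oplus u\mid\mathcal U)+1$.
- If it is an AND of $x_i$ and another input, then that input makes the circuit ignore $x_i$ with probability at least $\min\{2^{-\ell},1/2\}$. This gives $\delta\ge\delta_0$, which is excluded.

Each of the first three cases preserves $\delta$ and does not increase $t$. ∎

*Proof of Theorem 4.2.* Taking the XOR of $f$ with a conjunction of $k$ literals costs $k$ gates. The $2^k$ conjunctions on a fixed set of coordinates have disjoint supports, which proves the lower bound.

For the upper bound, put $\ell=\lceil2\log s\rceil$. If $s$ is bounded or $\ell\ge n$, then $2^n\le s^{O(1)}$ and any target works. Otherwise put $m=n-\ell$. Circuits with $s$ gates compute $2^{O(s\log s)}$ functions, so some function on $\ell$ inputs needs more than $s$ gates. Changing one value costs at most $\ell$ gates. As in Appendix A.2, we can choose $h$ with circuit size between $s-m-\ell$ and $s-m$.

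Then $f=h(y)\oplus x_1\oplus\dots\oplus x_m$ belongs to $\mathcal B_s$. A circuit with at most $s+k$ gates has $t\le k+\ell$. By Lemma C.1, it either computes $f$ or has error at least $2^{-k-2\ell-4}=2^{-k}s^{-O(1)}$. A union bound over the $2^{O(s\log s)}$ functions in $\mathcal B_{s+k}$ proves the sampling claim. ∎

## D Certification in nested classes

The following lemma extends the halving argument by means of the binomial recursion familiar from Sauer's lemma [16].

**Lemma D.1 (Repeated hardness forces a large class).** *Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_r$ be nonempty classes. Suppose that $\operatorname{cert}(f,\mathcal G_{j+1})\ge M$ for all $j<r$ and all $f\in\mathcal G_j$. Then $|\mathcal G_r|\ge\binom Mr$.*

*Proof.* We show by induction on $t$ that a labeled sample of size at most $M-t$ that is consistent with some $f\in\mathcal G_{r-j}$ is consistent with at least $\binom tj$ members of $\mathcal G_r$. This is clear if $j=0$ or $t=0$.

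Otherwise the sample is too small to certify $f$ in $\mathcal G_{r-j+1}$. Some consistent $g\in\mathcal G_{r-j+1}$ thus differs from $f$ at a point $x$. Extend the sample by $(x,f(x))$ and, separately, by $(x,g(x))$. The two extensions are consistent with disjoint sets of hypotheses, of sizes at least $\binom{t-1}j$ and $\binom{t-1}{j-1}$. These numbers sum to $\binom tj$. The lemma is the case of the empty sample, with $t=M$ and $j=r$. ∎

*Proof of Proposition 4.3.* Put $M=\lfloor R2^{bk/\zeta}\rfloor+1$. Call $i\in[R]$ *hard* if every $f\in\mathcal H_i$ has $\operatorname{cert}(f,\mathcal H_{i+k})\ge M$. Suppose that more than $\zeta R$ indices are hard. Then some residue class modulo $k$ contains hard indices $i_0<\dots<i_{r-1}$ with $\zeta R/k\le r\le R$.

Apply Lemma D.1 with $\mathcal G_j=\mathcal H_{i_j}$ for $j<r$ and $\mathcal G_r=\mathcal H_{R+k}$. It gives
$$|\mathcal H_{R+k}|\ge\binom Mr\ge(M/r)^r>2^{bkr/\zeta}\ge2^{bR},$$
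a contradiction. ∎
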